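# Convex Free Energies and Deterministic Inference in Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe free energy of a Gaussian model is unbounded from below beyond the threshold of pairwise normalizability. We show that this threshold does not limit deterministic inference, even in non-Gaussian models. For every model with $n$ log-concave factors of bounded dimension and every fixed $\epsilon>0$, we construct a convex free energy in polynomially many variables whose minimum is within $\epsilon n$ of the negative log partition function. Nothing is assumed about the graph, the interaction strengths, the conditioning or the smoothness of the factors. In particular, the volume of a polytope with $n$ facets in $\mathbb R^d$ can be approximated within a factor $e^{\epsilon n}$ in deterministic polynomial time. A variant achieves the factor $e^{\epsilon d}$ in quasi-polynomial time. For well-conditioned latent Gaussian models with log-concave sites, and for Ising models of spectral width less than one, we compute all single-variable marginals and the partition function to any accuracy in deterministic quasi-polynomial time.

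## 1. Introduction

Marginals and normalization constants of high dimensional densities can rarely be computed exactly. The mean field approximation, the Bethe approximation and expectation propagation replace integration by the optimization of a free energy. One would like this free energy to be bounded from below, to have no spurious minima, and to have a minimum close to the truth.

For continuous variables even the first requirement is delicate. Cseke and Heskes (2011) studied Gaussian models with precision matrix $Q=I+R$, where $R$ has zero diagonal. They proved that all fractional Bethe free energies are unbounded when $\lambda_{max}(|R|)>1$, that is, beyond the pairwise normalizable models of Malioutov, Johnson, and Willsky (2006). They also observed that convexification then removes the useful local minimum. Watanabe (2026) showed that the Bethe free energy has at most one local minimum, but that message passing can be unstable there for every damping. The motivation of Cseke and Heskes came from non-Gaussian and hybrid models, for which linear algebra offers no exact alternative. Behind their work lies a basic question: is there a tractable free energy that is convex and accurate for *every* valid log-concave model?

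The guarantees we know of do not answer it. The Gaussian variational free energy is convex (Challis & Barber, 2013), but it makes a fixed error per variable. Mean field approximations and their convex hierarchies are accurate when the sum of the squared interactions is $o(n)$ (Jain, Koehler, & Risteski, 2019; Lacker, Mukherjee, & Yeung, 2022). The bounds of Dehaene and Barthelmé (2015) for expectation propagation concern nearly Gaussian posteriors. Correlation decay and interpolation methods reach any accuracy, but they need interactions that are weak in absolute value, special structure or random couplings (Weitz, 2006; Barvinok, 2016; Gamarnik & Smedira, 2024; Bencs et al., 2025). For polytopes, the closest result is that of Barvinok and Rudelson (2021), who approximate the volume in polynomial time within a factor $C^{n-d}$, where $C>1$ is an absolute constant. Randomized algorithms have none of these limitations (Dyer, Frieze, & Kannan, 1991; Lovász & Vempala, 2007).

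We answer the question affirmatively and prove three results.

1. Every log-concave model with $n$ factors of bounded dimension has a convex free energy of size $n^{\mathrm{poly}(1/\epsilon)}$ with error $\epsilon n$ (Theorem 1).
2. The volume of every polytope can be approximated deterministically within $e^{\epsilon n}$ in polynomial time, and within $e^{\epsilon d}$ in quasi-polynomial time (Theorem 2). If the body is accessible only through an oracle, the latter accuracy requires exponentially many queries (Bárány & Füredi, 1988).
3. Under a bound on the condition number, the marginals and the partition function can be approximated to any accuracy in deterministic quasi-polynomial time (Theorem 3). The condition involves the spectrum of $R$ instead of that of $|R|$, and discrete variables are allowed.

Several ingredients come from elsewhere. Our free energy discretizes the variational formula of Boué and Dupuis (1998), and replacing Brownian motion by a moment matching tree is the idea of cubature (Lyons & Victoir, 2004). The normal form is the maximum entropy scaling of Barvinok and Hartigan (2010). Section 4 uses the auxiliary field of Bauerschmidt and Bodineau (2019), the generator of Kane (2011), an expansion at fixed means as in Plefka (1982), and operator norm bounds in the spirit of Mingo and Speicher (2012). Our contribution is to show that the depth of these constructions need not grow with the dimension, and to remove the dependence on conditioning.

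Section 2 introduces the models and the free energy. Section 3 bounds its error and treats polytopes. Section 4 deals with marginals, and Section 5 discusses what remains open.

## 2. Approximate Inference in Log-Concave Models

We consider densities on $\mathbb R^d$ of the form

$$p(y)=\frac1Z\exp\Big\{-\sum_aV_a(A_ay)\Big\},\qquad 0<Z<\infty. \tag{1}$$

Each matrix $A_a$ has at most $\ell$ rows, and these are linearly independent. Each $V_a$ is convex, may take the value $+\infty$, and satisfies $\int e^{-V_a}<\infty$. We stack the $A_a$ into an $n\times d$ matrix $A$ and write $V(x)=\sum_aV_a(x_a)$.

A *latent Gaussian model* is a density

$$p(y)\propto\exp\{h^Ty-\tfrac12y^TQy\}\prod_i\psi_i(y_i) \tag{2}$$

with $Q$ positive definite and $\psi_i$ log-concave. It has the form (1) with $\ell=1$ and $n=2d$. To see this, move the linear term and a small multiple of the identity in $Q$ into the sites, and write the remaining quadratic form as a sum of $d$ squares.

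Throughout, $g$ is a standard normal vector, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We use three classical facts (Brascamp & Lieb, 1976; Bakry, Gentil, & Ledoux, 2014):

- Marginals of log-concave functions are log-concave.
- A density whose potential is $s^{-1}$-strongly convex has covariance at most $sI$.
- Such a density $\pi$ satisfies the log-Sobolev inequality $\mathrm D[q\,||\,\pi]\le\frac s2\mathrm E_q|\nabla\log(q/\pi)|^2$.

### 2.1 A Normal Form

We say that (1) is in *normal form* if

$$A^TA=I,\qquad V_a(x)\ge|x|_1/c_0\ \text{ for all }x,\qquad V_a(x)\le c_0\ \text{ for }|x|_\infty\le1. \tag{3}$$

**Property 1.** *Every model (1) can be put in normal form, with $c_0$ depending only on $\ell$, by solving one convex problem in at most $n$ variables. This changes $y$ by an affine map and $Z$ by a known factor.*

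The proof is in Appendix A. From now on, $C$ denotes constants that depend only on $\ell$ and $c_0$.

### 2.2 The Branching Free Energy

Let $\mathcal Z$ be a multiset in $\{-1,1\}^d$ under whose uniform distribution any $q$ coordinates are independent and unbiased. Explicit multisets of size at most $(2d)^q$ are known (Alon, Babai, & Itai, 1986). Fix an integer $L$ and numbers $t_0,\sigma>0$ with $\lambda^2=t_0+L\sigma^2\ge1$.

Let $z_1,\dots,z_L$ be independent and uniform on $\mathcal Z$. The variables of our free energy are vectors $y_j=y_j(z_1,\dots,z_j)\in\mathbb R^d$ for $0\le j\le L$, one for each node of a tree of depth $L$. For a function $U$ on $\mathbb R^d$ we define

$$K(y)=\mathrm E\Big[\sum_{j=1}^{L-1}\frac{|y_j-y_{j-1}-\sigma z_j|^2}{2\sigma^2}+\frac{|y_L-y_{L-1}-\sigma z_L|^2}{2t_0}\Big]-\frac d2\log(2\pi\lambda^2),$$

$$F_U(y)=\mathrm E\,U(y_L)+K(y). \tag{4}$$

The expectations are finite sums. The convex quadratic function $K$ takes the place of the negative entropy. We will compare $\inf F_U$ with

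$$G(U)=-\log\sup_{c\in\mathbb R^d}\int\exp\Big\{-U(x)-\frac{|x-c|^2}{2\lambda^2}\Big\}dx.$$

## 3. Bounds on the Branching Free Energy

We first treat smooth potentials, and then reduce the general case to them.

### 3.1 Smooth Potentials

For a smooth convex function $U$, define

$$\mathcal R(x,\xi)=\sup_{e\in\mathbb R^d}\Big\{-\big\langle e,\nabla U(x+\xi+e)-\nabla U(x)-\nabla^2U(x)\xi\big\rangle-\frac{|e|^2}{2\lambda^2}\Big\}.$$

Since $\nabla U$ is monotone,

$$\mathcal R(x,\xi)\le\tfrac12\lambda^2\,|\nabla U(x+\xi)-\nabla U(x)-\nabla^2U(x)\xi|^2. \tag{5}$$

We call $U$ *$B$-regular* if it is convex, has bounded second and third derivatives, and satisfies

$$\mathrm E\,\mathcal R(x,\theta Mz)\le B\theta^4\big(d+\operatorname{tr}M^T\nabla^2U(x)M\big) \tag{6}$$

for all $x$, all $\|M\|\le1$ and all $\theta\in[0,\sigma]$. We require (6) both for $z$ uniform on $\mathcal Z$ and for $z=g$.

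Let $U_t(y)=-\log\mathrm E\exp\{-U(y+\sqrt t\,g)\}$. This function is convex and satisfies $\nabla^2U_t\preceq I/t$. The next lemma shows that it hardly distinguishes $\mathcal Z$ from Gaussian noise, although it is no longer a sum of simple terms.

**Lemma 1.** *If $U$ is $B$-regular, $t_0\le t\le\lambda^2$ and $z$ is uniform on $\mathcal Z$, then for all $y$*

$$|\mathrm E\,U_t(y+\sigma z)-\mathrm E\,U_t(y+\sigma g)|\le2\sqrt B\,\lambda\sigma^3d/t_0.$$

*Proof:* Let $\bar x(y)$ be the mean of the density proportional to $\exp\{-U(x)-|x-y|^2/2t\}$. Then $\nabla U_t(y)=(y-\bar x(y))/t$. Consider the Langevin diffusion

$$dX_s=-\big(\nabla U(X_s)+(X_s-y)/t\big)ds+\sqrt2\,dW_s,\qquad X_0=0.$$

By strong convexity, $\mathrm EX_s\to\bar x(y)$. Define matrices $M_s$ by

$$\dot M_s=-(\nabla^2U(X_s)+I/t)M_s+I/t,\qquad M_0=0.$$

For any vector $z$, the path $\xi_s=M_sz$ satisfies

$$\tfrac12\tfrac d{ds}|\xi_s|^2=-\xi_s^T\nabla^2U(X_s)\xi_s+\langle\xi_s,z-\xi_s\rangle/t.$$

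Hence $\|M_s\|\le1$ and $\int_0^S\xi_s^T\nabla^2U(X_s)\xi_s\,ds\le S|z|^2/4t$.

Now let $z$ have either of the two distributions, independently of $W$. Let $X'$ be the diffusion with $y+\theta z$ in place of $y$, driven by the same $W$. The error $e_s=X'_s-X_s-\theta\xi_s$ satisfies

$$\dot e_s=-e_s/t-\big[\nabla U(X_s+\theta\xi_s+e_s)-\nabla U(X_s)-\theta\nabla^2U(X_s)\xi_s\big].$$

Therefore $\frac12\frac d{ds}|e_s|^2\le-|e_s|^2/2t+\mathcal R(X_s,\theta M_sz)$. The pair $(X_s,M_s)$ is independent of $z$, so (6) gives

$$\frac1S\int_0^S\mathrm E|e_s|^2ds\le2tB\theta^4\Big(d+\frac d{4t}\Big)\le3\lambda^2B\theta^4d.$$

Let $\bar M$ be a limit point of $S^{-1}\int_0^S\mathrm EM_s\,ds$ as $S\to\infty$. It depends neither on $\theta$ nor on the distribution of $z$. By Jensen's inequality and Fatou's lemma,

$$\|\bar x(y+\theta z)-\bar x(y)-\theta\bar Mz\|_2\le\lambda\theta^2\sqrt{3Bd}.$$

We have $\mathrm Ez=0$, $\mathrm Ezz^T=I$ and

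$$\mathrm E\,U_t(y+\sigma z)-U_t(y)=\int_0^\sigma\mathrm E\langle z,\nabla U_t(y+\theta z)\rangle\,d\theta.$$

By the Cauchy–Schwarz inequality, the right hand side is within $\sqrt B\lambda\sigma^3d/t_0$ of $\sigma^2\operatorname{tr}(I-\bar M)/2t$ for both distributions. □

**Lemma 2.** *Let $U$ be $B$-regular. Put $\bar U(x)=\mathrm E\,U(x+\sqrt{t_0}\,g)$ and $\delta=2\sqrt B\lambda^3\sigma/t_0+\lambda^2\sigma^2/t_0^2$. Then*

$$\inf F_U\le G(U)+\delta d\qquad\text{and}\qquad\inf F_{\bar U}\ge G(U)-\delta d.$$

*Proof:* Define the operators

$$\mathcal Mf(y)=\inf_x\Big[f(x)+\frac{|x-y|^2}{2t_0}\Big],\qquad\mathcal Df(y)=\inf_x\Big[\mathrm Ef(x+\sigma z)+\frac{|x-y|^2}{2\sigma^2}\Big].$$

Minimizing (4) from the leaves to the root gives $\inf F_U=\inf\mathcal D^L\mathcal MU-\frac d2\log(2\pi\lambda^2)$. By definition, $G(U)=\inf U_{\lambda^2}-\frac d2\log(2\pi\lambda^2)$.

Fix $y$ and $t\in[t_0,\lambda^2]$, and let $\pi(u)\propto\exp\{-U_t(u)-|u-y|^2/2\sigma^2\}$. For every $x$,

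$$\mathrm E\,U_t(x+\sigma g)+\frac{|x-y|^2}{2\sigma^2}-U_{t+\sigma^2}(y)=\mathrm D[N(x,\sigma^2I)\,||\,\pi]\ge0. \tag{7}$$

At the minimizing $x$ we have $(y-x)/\sigma^2=\mathrm E\nabla U_t(x+\sigma g)$. The log-Sobolev inequality then bounds (7) by

$$\tfrac12\sigma^2\,\mathrm E|\nabla U_t(x+\sigma g)-\mathrm E\nabla U_t(x+\sigma g)|^2\le\sigma^4d/t_0^2.$$

Together with Lemma 1, this gives $|\mathcal DU_t-U_{t+\sigma^2}|\le\delta d/L$ everywhere. The operator $\mathcal D$ is monotone and commutes with the addition of constants, so

$$|\mathcal D^LU_{t_0}-U_{\lambda^2}|\le\delta d\quad\text{everywhere}. \tag{8}$$

It remains to note that $\mathcal MU\le U_{t_0}\le\mathcal M\bar U$. The first inequality follows by integrating the strong convexity bound $U(x)+|x-y|^2/2t_0\ge\mathcal MU(y)+|x-x^*|^2/2t_0$, where $x^*$ is the minimizer. The second is the non-negativity of a divergence, as in (7). □

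### 3.2 Arbitrary Log-Concave Factors

Let the model be in normal form and let $1/n\le\epsilon\le1/4$. We take $\mathcal Z$ to be 4-wise independent and set

$$\tau=\epsilon^2,\qquad\lambda=\epsilon^{-3},\qquad t_0=\epsilon^5,\qquad L=\lceil\epsilon^{-54}\rceil.$$

Then $\sigma\le\epsilon^{24}$. Let $\varphi_\tau$ be the density of $N(0,\tau^2I)$, and define

$$\Lambda_a(\theta)=\log\int e^{\theta^Tx-V_a(x)}\varphi_\tau(x)\,dx,\qquad\Phi_a(m)=\Lambda_a^*(m)-\frac{|m|^2}{2\tau^2},$$

where the star denotes the convex conjugate. Since $\nabla^2\Lambda_a\preceq\tau^2I$, the function $\Phi_a$ is convex. It is finite near $0$. It dominates every affine minorant of $V_a$, so $\Phi_a(m)\ge|m|_1/c_0$.

We attach a vector of local means $m=m(z_1,\dots,z_L)\in\mathbb R^n$ to each leaf. The *branching free energy* of the model is

$$F(y,m)=\mathrm E\Big[\sum_a\Phi_a(m_a)+\frac{|m-Ay_L|^2}{2\tau^2}\Big]+K(y),\qquad\text{subject to }\ \mathrm Em=A\,\mathrm Ey_L. \tag{9}$$

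As in expectation propagation, local and global means must agree in expectation. Subtracting the Lagrange term $\kappa^T\mathrm E(m-Ay_L)$ and minimizing over $m$ turns $F$ into $F_{U^\kappa}$. Here $U^\kappa(y)=\sum_aV_a^\kappa(A_ay)$ and

$$V_a^\kappa(s)=\frac{|s|^2}{2\tau^2}+\kappa_a^Ts-\Lambda_a\Big(\kappa_a+\frac s{\tau^2}\Big)=-\log\int e^{\kappa_a^Tw-V_a(s+w)}\varphi_\tau(w)\,dw. \tag{10}$$

Write $\hat Z(c,\kappa)=\int\exp\{-U^\kappa(y)-|y-c|^2/2\lambda^2\}dy$. The freedom to choose $\kappa$ and $c$ is what removes all assumptions on conditioning.

**Lemma 3.** *The following statements hold.*

*(1) There is a $\kappa$ with $|\kappa|\le Cn$ such that $\hat Z(c,\kappa)\le Z$ for all $c$.*

*(2) There is a $c$ with $|c|\le Cn$ such that $\hat Z(c,\kappa)\ge Ze^{-C\epsilon n}$ for all $\kappa$.*

*Proof:* The functions

$$Z(w)=\int e^{-V(Ay+w)}dy,\qquad Z(c,w)=\int e^{-V(Ay+w)-|y-c|^2/2\lambda^2}dy$$

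are log-concave, and $\hat Z(c,\kappa)=\int Z(c,w)e^{\kappa^Tw}\varphi_\tau(w)\,dw$.

We begin with two crude bounds. Central sections of the unit cube have volume at least one (Vaaler, 1979). Hence the set $\{y:|Ay|_\infty\le\frac12\}$ has volume at least one, and $|y|^2\le n/4$ on it. By (3),

$$Z(w)\ge Z(0,w)\ge e^{-Cn}\qquad\text{for }|w|_\infty\le\tfrac12. \tag{11}$$

Next, every $v$ in a centered unit cube of the orthogonal complement of the range of $A$ has $|v|_1\le n/2$. Integrating over this cube gives

$$Z\le\int e^{-V(Ay)/2}dy\le e^{n/4c_0}\int_{\mathbb R^n}e^{-|x|_1/2c_0}dx\le e^{Cn}. \tag{12}$$

*Statement (1):* Let $-\kappa$ be a supergradient of $\log Z(w)$ at $0$. Then $Z(c,w)e^{\kappa^Tw}\le Z(w)e^{\kappa^Tw}\le Z$ for all $c$ and $w$. Taking $w=\operatorname{sign}(\kappa)/2$ and using (11) and (12) gives $|\kappa|_1\le Cn$.

*Statement (2):* Let $Y\sim p$. By Jensen's inequality, (11) and (12), we have $\mathrm EV(AY)\le2\log\mathrm Ee^{V(AY)/2}\le Cn$. Thus the event $|AY|_1\le Cn$ has probability at least $\frac12$.

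Put $D=\epsilon^{-2}$ and round the coordinates of $AY/D$ towards zero. On this event the result is an integer vector of $\ell_1$ norm at most $Cn/D$. The number of such vectors is at most

$$D^{Cn/D}\Big(\sum_{j\in\mathbb Z}D^{-|j|}\Big)^n\le e^{C\epsilon n}.$$

So there is a set of probability at least $e^{-C\epsilon n}$ and diameter at most $2D\sqrt n$, whose points have norm at most $Cn$. Any of its points $c'$ satisfies $Z(c',0)\ge Ze^{-C\epsilon n}$, because $D^2/\lambda^2=\epsilon^2$.

Take $c=(1-\epsilon)c'$. For $|w|_\infty\le\epsilon/2$, log-concavity, (11) and (12) give

$$Z(c,w)\ge Z(c',0)^{1-\epsilon}Z(0,w/\epsilon)^\epsilon\ge Ze^{-C\epsilon n}.$$

This cube has $\varphi_\tau$-measure at least $(1-4\epsilon^2)^n$. By symmetry, the $\varphi_\tau$-average of $e^{\kappa^Tw}$ over it is at least one. □

**Theorem 1.** *For every model in normal form and every $\epsilon\in[1/n,1/4]$, the following statements hold.*

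*(1) The free energy (9) is a convex function of at most $n^{C\epsilon^{-54}}$ variables, and it attains its minimum.*

*(2) $|\min F+\log Z|\le C\epsilon n$.*

*(3) At any minimizer, the vector $\hat y=\mathrm Ey_L$ satisfies $\theta^T\hat y-\log\mathrm E_pe^{\theta^TY}\le C\epsilon n$ for all $\theta$.*

*(4) A number within $C\epsilon n$ of $\log Z$ can be computed deterministically with $n^{C\epsilon^{-54}}$ arithmetic operations and evaluations of the $\Lambda_a$ and their gradients.*

*Proof: Statement (1):* The tree has at most $(2d)^{4L}$ leaves. The function $F$ is convex, lower semicontinuous and coercive.

*Statement (2):* By (10), $0\preceq\nabla^2V_a^\kappa\preceq\tau^{-2}I$. The third derivatives of $V_a^\kappa$ are $-\tau^{-6}$ times third central moments of a log-concave density with covariance at most $\tau^2I$. They are therefore bounded by $C\tau^{-3}$, uniformly in $\kappa$. By (5),

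$$\mathcal R(x,\theta Mz)\le C\lambda^2\tau^{-6}\theta^4\sum_{i=1}^n(AMz)_i^4.$$

Each term of the sum has expectation at most $3$. Hence $U^\kappa$ is $B$-regular with $B=C\lambda^2\tau^{-6}n/d$. Since $d\le n$, our choice of parameters gives $\delta d\le C\epsilon n$. Moreover, $\overline{U^\kappa}\le U^\kappa+t_0d/2\tau^2\le U^\kappa+\epsilon n$. Lemma 2 now yields

$$G(U^\kappa)-C\epsilon n\le\inf F_{U^\kappa}\le G(U^\kappa)+C\epsilon n\qquad\text{for all }\kappa. \tag{13}$$

The point $(0,0)$ is feasible and interior to the domain of $F$. By strong duality, $\min F=\sup_\kappa\inf F_{U^\kappa}$. By Lemma 3, $\sup_\kappa G(U^\kappa)$ lies between $-\log Z$ and $-\log Z+C\epsilon n$.

*Statement (3):* Assume that $\mathrm E_pe^{\theta^TY}$ is finite, and subtract $(A\theta)^Tx$ from $V(x)$. This multiplies $Z$ by $\mathrm E_pe^{\theta^TY}$ and subtracts $\theta^T\mathrm Ey_L$ from $F$ on the feasible set. The proof of (13) and the supergradient argument in Lemma 3 remain valid after such a linear change. Weak duality therefore gives

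$$\min F-\theta^T\hat y\ge-\log Z-\log\mathrm E_pe^{\theta^TY}-C\epsilon n.$$

Now use statement (2).

*Statement (4):* By (8) and the norm bounds in Lemma 3, the number

$$\max_{|\kappa|\le Cn}\ \min_{|c|\le Cn,\ y}\ \big[F_{U^\kappa}(y)+|y_0-c|^2/2\sigma^2\big]$$

is within $C\epsilon n$ of $-\log Z$. The objective is concave in $\kappa$ and convex in $(c,y)$. Since $U^\kappa\ge-\tau^2|\kappa|^2/2$ and $U^\kappa(0)\le Cn$, the minimizing $y$ lies in a ball whose radius is polynomial in the number of variables. On these sets the gradients are polynomially bounded, by (10). Projected gradient descent-ascent with averaging thus finds the value to accuracy $\epsilon n$ in polynomially many steps. It tolerates inverse polynomial errors in the data and the evaluations. □

**Example** For a latent Gaussian model (2) with mean $\mu$, we have $\log\mathrm E_pe^{\theta^T(Y-\mu)}\le\frac12\theta^TQ^{-1}\theta$. Theorem 1 gives $\log Z$ within $C\epsilon d$ and, in the original coordinates, $(\hat y-\mu)^TQ(\hat y-\mu)\le C\epsilon d$. This holds for every positive definite $Q$ and all log-concave sites.

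### 3.3 Hard Constraints and Volumes

When the factors are linear constraints, $Z$ is a volume. In this case we can also make the error proportional to the number of variables, however many factors there are.

**Theorem 2.** *Let $P\subset\mathbb R^d$ be a full dimensional polytope given by $n$ rational inequalities, and let $0<\epsilon<1$. Up to a factor polynomial in the input length, a deterministic algorithm approximates $\operatorname{vol}P$*

*(1) within a factor $e^{\epsilon n}$ in time $n^{\mathrm{poly}(1/\epsilon)}$,*

*(2) within a factor $e^{\epsilon d}$ in time $\exp\{\mathrm{poly}(\log n,1/\epsilon)\}$.*

*Proof:* It suffices to treat small $\epsilon$ and to obtain $C\epsilon$ in place of $\epsilon$. Replacing $P$ by a product of $\lceil1/\epsilon\rceil$ copies, we may assume that $\epsilon d\ge1$.

*Statement (1):* Move the analytic center of $P$ to the origin. It can be computed to exponential accuracy in polynomial time (Nesterov & Nemirovskii, 1994). After a linear change of variables, $P=\{y:a_i^Ty\ge-1\}$ with $\sum_ia_i=0$ and $A^TA=I$. Let $V_i(x)=x+2$ for $x\ge-1$ and $V_i(x)=\infty$ otherwise. This model is in normal form with $c_0=3$, and $Z=e^{-2n}\operatorname{vol}P$. The $\Lambda_i$ are one dimensional Gaussian integrals. Apply Theorem 1.

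*Statement (2):* Put $P$ in the position of John (1948). Then $P=\{y:a_i^Ty\le1\}$ with $|a_i|\le1$, and there are weights $c_i\ge0$ with

$$\sum_ic_ia_ia_i^T=I,\qquad\sum_ic_ia_i=0,\qquad\sum_ic_i=d.$$

Every $y\in P$ satisfies $y=\sum_ic_i(a_i^Ty)a_i$ and $\sum_ic_i|a_i^Ty|\le2d$. Hence $P\subset2d\operatorname{conv}\{0,\pm a_i\}$. We use only this inclusion and the bound $|a_i|\le1$, both up to constant factors. An approximate John position, computable in polynomial time (Khachiyan & Todd, 1993), is therefore enough.

Set $\rho=\log(2n+1)$ and

$$\beta=3\rho/\epsilon,\qquad\lambda^2=\rho/\epsilon^2,\qquad t_0=\beta^{-2},\qquad L=\lceil\beta^{18}\rceil.$$

Then $\sigma\le\beta^{-8}$. Let $v(s)=\log(1+e^{\beta(s-1)})$, and for $S\in\{d,3d\}$ let $U^S(y)=S\sum_iv(a_i^Ty)$. Note that $v'\le\beta v$ and $|v'''|\le\beta v''\le\beta^3$.

*Comparison with the volume.* We have $U^S(y)\ge d\beta(\max_ia_i^Ty-1)_+$. Integrating over the dilates of $P$ gives $\int e^{-U^S}\le2\operatorname{vol}P$.

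In the other direction, $U^S\le1$ on $(1-\epsilon)P$. By Maurey's sampling argument (Pisier, 1981), every point of $P$ is within $2d/\sqrt k$ of an average of $k$ points of $2d\{0,\pm a_i\}$. Take $k=\lfloor\epsilon d/\rho\rfloor$, or a single ball if $k=0$. This covers $P$ by at most $e^{\epsilon d}$ balls of squared radius $8d\rho/\epsilon=8\epsilon d\lambda^2$. One of them contains at least a fraction $e^{-\epsilon d}$ of $(1-\epsilon)P$. Therefore

$$|G(U^S)+\log\operatorname{vol}P|\le C\epsilon d. \tag{14}$$

*Regularity.* We claim that if $\beta|\zeta|\le\frac14$, then for all real $s$ and $u$

$$-u\,[v'(s+\zeta+u)-v'(s)-v''(s)\zeta]\le2\beta^2\zeta^4v''(s). \tag{15}$$

Indeed, $\log v''$ is $\beta$-Lipschitz, so $r=v'(s+\zeta)-v'(s)-v''(s)\zeta$ satisfies $|r|\le\beta\zeta^2v''(s)$. If $|u|\le2\beta\zeta^2$, the left hand side of (15) is at most $|ur|$. Otherwise

$$|v'(s+\zeta+u)-v'(s+\zeta)|\ge2e^{-3/8}\beta\zeta^2v''(s)\ge|r|,$$

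and the left hand side is not positive.

Take $\mathcal Z$ to be $2q$-wise independent, where $q=\lceil C\rho\rceil$ with $C$ large. For both distributions of $z$ we have $\mathrm E(a_i^TMz)^{2q}\le(2q)^q$. So $\max_i|a_i^TMz|\le e\sqrt{2q}$ outside an event of probability at most $ne^{-2q}$. Outside this event we sum (15) with $\zeta=\theta a_i^TMz$ and obtain

$$\mathcal R(x,\theta Mz)\le C\beta^2q\,\theta^4\,(Mz)^T\nabla^2U^S(x)Mz.$$

On the event, (5) gives $\mathcal R\le\lambda^2(nS\beta^3)^2\theta^4|z|^4$. Since $\lambda$ and $\beta$ are polynomially bounded in $n$, the Cauchy–Schwarz inequality shows that this part contributes at most $\theta^4$ to the expectation. Thus $U^S$ is $B$-regular with $B=C\beta^2q$, and $\delta\le C\epsilon$ in Lemma 2.

*Conclusion.* From $v(s+w)\le e^{\beta|w|}v(s)$ we get $\overline{U^d}\le U^{3d}$. Lemma 2 gives

$$G(U^d)-C\epsilon d\le\inf F_{U^{3d}}\le G(U^{3d})+C\epsilon d.$$

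By (14), it remains to minimize $F_{U^{3d}}$. This is a smooth convex function of $(2d)^{O(qL)}$ variables. Its minimizers and second derivatives are polynomially bounded in that number, so gradient descent suffices. □

## 4. A Perturbed Mean Field Algorithm for the Marginals

In this section we compute entire marginals, with a much better dependence on the accuracy, at the price of a spectral condition. We consider

$$p(dx)=\frac1Z\exp\{\tfrac12x^TJx\}\prod_{i=1}^n\nu_i(dx_i),\qquad0\preceq J\preceq(1-\gamma)I, \tag{16}$$

where $\gamma>0$ and the $\nu_i$ are measures on $\mathbb R$. Let $W_i(s)=\log\int e^{sx}\nu_i(dx)$. Let $\nu_i^s$ be the tilted probability measure $e^{sx-W_i(s)}\nu_i(dx)$, and let $m_i(s)=W_i'(s)$ be its mean. We assume that $W_i$ is finite and that $W_i''\le1$.

This class contains the following models, as well as hybrid models with sites of both kinds.

- *Latent Gaussian models* (2). Rescale so that $\lambda_{max}(Q)=1$, and take $J=I-Q$ and $\nu_i=e^{h_ix-x^2/2}\psi_i(x)dx$. Then $1/\gamma$ is the condition number of $Q$. It can stay bounded while $\lambda_{max}(|R|)$ grows like $\sqrt n$.
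- *Ising models* with arbitrary fields whose coupling matrix has its spectrum in an interval of length $1-\gamma$. Randomized algorithms are known in this range (Eldan, Koehler, & Zeitouni, 2022). For every length above one, approximation is NP-hard (Galanis, Kalavasis, & Kandiros, 2024).

### 4.1 The Iteration

Functions are applied to vectors coordinate by coordinate. The mean field map $\mu\mapsto m(J\mu)$ is a contraction, so $O(\gamma^{-1}\log(2+|m(0)|))$ iterations find a $\mu$ with $|m(J\mu)-\mu|\le1$. After translating $x$ by $\mu$ we have $|m(0)|\le1$. We assume that this centering has been done.

Write $J=AA^T$ with $A$ square, and let

$$\pi(y)\propto\exp\Big\{-\tfrac12|y|^2+\sum_iW_i((Ay)_i)\Big\}.$$

The Gaussian integral identity shows that the marginals of $p$ are $p_i=\mathrm E_\pi\nu_i^{(AY)_i}$. The Hessian of $-\log\pi$ lies between $\gamma I$ and $I$, and the mode has norm at most $1/\gamma$. Hence $\mathrm E_\pi|Y|^2\le4n/\gamma^2$.

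For a perturbation $u=(u_0,\dots,u_{T-1})\in\mathbb R^{nT}$ and a damping parameter $\eta\le1$, consider

$$Y_{t+1}=\mathcal T(Y_t)+\sqrt{2\eta}\,u_t,\qquad\mathcal T(y)=(1-\eta)y+\eta A^Tm(Ay),\qquad Y_0=0. \tag{17}$$

The map $\mathcal T$ is $(1-\eta\gamma)$-Lipschitz. For $u=0$ this is the damped mean field iteration. For standard normal $u$ it is the Langevin algorithm, and Theorem 1 of Dalalyan and Karagulyan (2019) bounds its Wasserstein error:

$$\mathcal W_2(Y_T,\pi)\le(1-\eta\gamma)^T\,2\sqrt n/\gamma+2\sqrt{\eta n}/\gamma. \tag{18}$$

We will replace the random $u$ by a short explicit list.

Call a function $f$ *tame* if $|f^{(r)}|\le3\,r!$ for all $r\ge1$. By Property A1, each $m_i$ is tame, and so is $s\mapsto\nu_i^s(S)$ for every measurable set $S$.

### 4.2 A Norm for Polynomials

A polynomial map $P:\mathbb R^N\to\mathbb R^n$ has a Hermite expansion

$$P_i(z)=\sum_{l\ge0}\ \sum_{\alpha\in\{1,\dots,N\}^l}P^{(l)}_{i,\alpha}\,{:}z_{\alpha_1}\cdots z_{\alpha_l}{:}\,,$$

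where the colons denote Wick products and $P^{(l)}$ is symmetric in $\alpha$. For $l\ge1$, let $\|P^{(l)}\|_*$ be the largest operator norm of a matrix obtained by splitting the $l+1$ indices into two non-empty groups. Let $\|P^{(0)}\|_*=\max_i|P_i^{(0)}|$. For a fixed integer $k\ge1$, put

$$[P]=\sum_l(4k)^{l/2}\,\|P^{(l)}\|_*.$$

**Lemma 4.** *Let $P$ and $P'$ have degrees at most $j$ and $j'$, and let $z$ be standard normal.*

*(1) $[P-\mathrm EP]\le[P]$. Moreover, $[MP]\le\|M\|[P]$ if $\mathrm EP=0$ or if $M$ is diagonal.*

*(2) The coordinatewise product satisfies $[PP']\le e^{jj'/4k}[P][P']$.*

*(3) If $q\ge2$ and $qj\le4k$, then $\|P_i(z)\|_q\le[P]$ for every $i$.*

*Proof:* Statement (1) is immediate. For the other two, note that each slice $P_i^{(l)}$ has Euclidean norm at most $\|P^{(l)}\|_*$.

*Statement (2):* By the product formula for Wick polynomials (Janson, 1997), the product of the terms of orders $l$ and $l'$ is a sum over $r\ge0$. Its $r$-th coefficient is $r!\binom lr\binom{l'}r$ times the symmetrization of

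$$H_{i,\alpha,\alpha'}=\sum_{\beta\in\{1,\dots,N\}^r}P^{(l)}_{i,\alpha,\beta}\,P'^{(l')}_{i,\alpha',\beta}.$$

We claim that $\|H\|_*\le\|P^{(l)}\|_*\|P'^{(l')}\|_*$. If $\alpha$ and $\alpha'$ are both empty, this is the Cauchy–Schwarz inequality.

Otherwise, fix a splitting with $i$ among the row indices. By symmetry we may assume that some column indices belong to $\alpha$. Given a vector, first sum it against $P^{(l)}$ over these indices, leaving $i$ and $\beta$ free. This multiplies its norm by at most $\|P^{(l)}\|_*$. Then, for each fixed $i$, sum against the slice $P_i'^{(l')}$ over $\beta$ and the remaining column indices. This multiplies the norm by at most $\|P'^{(l')}\|_*$, and the claim follows.

Symmetrization does not increase $\|\cdot\|_*$. Finally, $\sum_rr!\binom lr\binom{l'}r(4k)^{-r}\le e^{ll'/4k}$.

*Statement (3):* By hypercontractivity (Janson, 1997), the term of order $l$ has $L^q$ norm at most $(q-1)^{l/2}\sqrt{l!}\,|P_i^{(l)}|\le(4k)^{l/2}\|P^{(l)}\|_*$. □

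### 4.3 Replacing the Noise

We call a random vector in $\mathbb R^{nT}$ a *design* if its moments of degree at most $4k$ agree with those of a standard normal vector.

**Lemma 5.** *Let $\sigma\le\gamma^{3/2}/(1280\sqrt k)$. Run (17) with $u=c+\sigma z$, where $c$ is any fixed vector and $z$ is a design. Let $f_1,\dots,f_n$ be tame. If $z$ is replaced by another design, then the vector $\mathrm Ef(AY_T)$ and the number $\|Y_T\|_2$ each move by at most $8\gamma^{-1}2^{-k}\sqrt n$.*

*Proof:* We construct a polynomial approximation $\hat Y_t=\bar y_t+\sum_{j=1}^k\sigma^j\xi_t^j(z)$ that does not depend on the design. Write $\zeta_t^j=A\xi_t^j$ and

$$M_t=\nabla\mathcal T(\bar y_t),\qquad\Gamma_t^j=\sum_{r=2}^j\frac{m^{(r)}(A\bar y_t)}{r!}\sum_{j_1+\dots+j_r=j}\zeta_t^{j_1}\cdots\zeta_t^{j_r}.$$

Starting from zero, define

$$\xi_{t+1}^1=M_t\xi_t^1+\sqrt{2\eta}\,z_t,\qquad\xi_{t+1}^j=M_t\xi_t^j+\eta A^T(\Gamma_t^j-\mathrm E\Gamma_t^j)\quad(j\ge2),$$

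$$\bar y_{t+1}=\mathcal T(\bar y_t)+\sqrt{2\eta}\,c_t+\eta A^T\sum_{j=2}^k\sigma^j\,\mathrm E\Gamma_t^j.$$

Each $\xi_t^j$ has degree at most $j$ and mean zero. The vectors $A^T\mathrm E\Gamma_t^j$ can have large coordinates. Moving them into $\bar y_t$ is harmless, because tameness holds at every base point.

*Size of the coefficients.* Let $a_j=e^{-j^2/8k}\max_t[\xi_t^j]$. Since $\|M_t\|\le1-\eta\gamma$, the linear map $z\mapsto\xi_t^1$ has norm at most $\sqrt{2/\gamma}$. Hence $a_1\le\sqrt{8k/\gamma}$. For $j\ge2$, Lemma 4 gives

$$a_j\le\frac3\gamma\sum_{r=2}^j\ \sum_{j_1+\dots+j_r=j}a_{j_1}\cdots a_{j_r}.$$

Put $\rho=\gamma^{3/2}/(24\sqrt{8k})$ and $S_j=\sum_{l\le j}a_l\rho^l$. As long as $S_j\le\frac12$, we have $S_{j+1}\le\gamma/24+6S_j^2/\gamma$. By induction, $S_j\le\gamma/12$ for all $j\le k$. Consequently,

$$[\zeta_t^j]\le[\xi_t^j]\le(e^{1/8}/\rho)^j\le(16\sigma)^{-j}. \tag{19}$$

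*Size of the remainder.* Fix $t$ and $i$, and let $\Theta=\sigma\max_{j\le k}|\zeta_{t,i}^j|^{1/j}$. The even integer $q_j=2\lceil(k+1)/j\rceil$ satisfies $jq_j\le4k$. So the moment of order $q_j$ of $\zeta_{t,i}^j$ takes its Gaussian value under every design. By Lemma 4 and (19),

$$\mathrm E\,\Theta^{2k+2}\le\sigma^{2k+2}\sum_{j=1}^k\|\zeta_{t,i}^j\|_{q_j}^{(2k+2)/j}\le k\,16^{-2k-2}.$$

Expand a tame function of $(A\hat Y_t)_i$ around $(A\bar y_t)_i$, and keep the terms of order at most $k$ in $\sigma$. By Property A2, the remainder has $L^2$ norm at most $3\sqrt k\,4^{-k-1}\le2^{-k}$.

*Conclusion.* By construction,

$$\hat Y_{t+1}=\mathcal T(\hat Y_t)+\sqrt{2\eta}\,u_t-\eta A^Tr_t,$$

where $r_t$ is the vector of these remainders for the functions $m_i$. Since $\mathcal T$ is a contraction, $\|Y_T-\hat Y_T\|_2\le\gamma^{-1}2^{-k}\sqrt n$. It follows that $f(AY_T)$ is within $4\gamma^{-1}2^{-k}\sqrt n$ in $L^2$ of a fixed polynomial of degree at most $k$. This polynomial and $|\hat Y_T|^2$ have the same expectations under all designs. □

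Given $0<\epsilon\le\frac12$, we now choose

$$\eta=(\gamma\epsilon)^2,\quad T=\Big\lceil\frac1{\eta\gamma}\log\frac2{\gamma\epsilon}\Big\rceil,\quad k=\Big\lceil C\log\frac1{\gamma\epsilon}\Big\rceil,\quad L=\lceil1280^2\gamma^{-3}k\rceil.$$

Here $C$ is an absolute constant, large enough that $8L\gamma^{-1}2^{-k}\le\epsilon$. Let $b$ be a prime between $nTL/(\gamma\epsilon^2)$ and twice that number. Let $\chi$ be the standard normal quantile function.

A *seed* is a tuple $(\omega_1,\dots,\omega_L)$ of polynomials of degree less than $4k$ over the field $\{0,\dots,b-1\}$. It defines the perturbation whose $nT$ coordinates are

$$u(j)=\frac1{\sqrt L}\sum_{l=1}^L\chi\Big(\frac{\omega_l(j)+1/2}b\Big),\qquad0\le j<nT.$$

The algorithm runs (17) once for every seed. It returns as the approximate marginal $q_i$ the average of $\nu_i^{(AY_T)_i}$ over the seeds.

**Theorem 3.** *For every centered model (16) and every $0<\epsilon\le\frac12$, one can compute deterministically approximate marginals $q_i$ and a number $\tilde Z$ with*

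$$\frac1n\sum_i\|q_i-p_i\|_{TV}^2\le\epsilon^2\qquad\text{and}\qquad|\log\tilde Z-\log Z|\le\epsilon n.$$

*The number of elementary operations and evaluations of the $W_i$ and $m_i$ is*

$$\Big(\frac n{\gamma\epsilon}\Big)^{O\left(\gamma^{-3}\log^2\frac1{\gamma\epsilon}\right)}.$$

*In particular, for fixed $\gamma$, every $p_i$ can be computed within $\epsilon$ in total variation, and $Z$ within a factor $e^\epsilon$, with $\exp\{O(\log^3(n/\epsilon))\}$ operations.*

*Proof:* It suffices to obtain errors $C\epsilon$. There are $b^{4kL}$ seeds, which gives the running time.

Take the seed uniformly at random, and replace each term $1/2$ in $u(j)$ by an independent uniform variable on $[0,1]$. The map $u\mapsto Y_T$ is $\sqrt{2/\gamma}$-Lipschitz. By Property A3, the replacement therefore moves $Y_T$ by at most $C\epsilon$ in $L^2$.

After the replacement, $u=L^{-1/2}\sum_lz^{(l)}$. The $z^{(l)}$ are independent, and each has $4k$-wise independent standard normal coordinates, so each is a design. Replace them one at a time by standard normal vectors, and apply Lemma 5 conditionally on the others. By the triangle inequality, $\mathrm Ef(AY_T)$ and $\|Y_T\|_2$ move by at most $\epsilon\sqrt n$ in total. At the end $u$ is standard normal and (18) applies. Hence the averages over the seeds satisfy

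$$|\mathrm Ef(AY_T)-\mathrm E_\pi f(AY)|\le C\epsilon\sqrt n,\qquad\big|\,\|Y_T\|_2-(\mathrm E_\pi|Y|^2)^{1/2}\big|\le C\epsilon\sqrt n. \tag{20}$$

For the marginals, take $f_i(s)=\nu_i^s(S_i)$, where the set $S_i$ attains the total variation distance between $q_i$ and $p_i$.

For the partition function, let $\phi(\theta)=\log\mathrm E\exp\s\!\!\!\quad\sum_iW_i(\theta(Ag)_i)$. Then $\phi(0)=\sum_iW_i(0)$ and $\phi(1)=\log Z$. The function $\phi$ is convex, with $\phi'(0)=0$. A change of scale in the integral gives

$$\phi'(\theta)=(\mathrm E_{\pi_\theta}|Y|^2-n)/\theta,$$

where $\pi_\theta$ belongs to the model with coupling matrix $\theta^2J$. Thus $\phi'$ increases from $0$ to at most $4n/\gamma^2$. A Riemann sum with $\lceil4/(\gamma^2\epsilon)\rceil$ points approximates its integral within $\epsilon n$. Using (20) with accuracy $\gamma^3\epsilon^2$, we evaluate $\phi'$ at each of these points within $C\epsilon n$.

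The last assertion follows by replacing $\epsilon$ by $\epsilon/n$. □

**Example** Let the sites in (2) be indicator functions of intervals. Theorem 3 then approximates Gaussian box and orthant probabilities, however small, to any relative accuracy. The running time is quasi-polynomial for every covariance matrix of bounded condition number.

## 5. Conclusions

The failure of the Bethe free energy beyond pairwise normalizability is a property of that particular approximation. Every log-concave model of the form (1) has a polynomial size convex free energy with arbitrarily small error per factor. Under a spectral condition, entire marginals can be computed deterministically as well, in continuous, discrete and hybrid models.

These are results about computational complexity. We did not optimize the exponents, and the constructions are far too large for practical use. Three questions remain open: whether the quasi-polynomial running times in Theorems 2 and 3 can be made polynomial, whether relative accuracy is possible without a bound on the condition number, and whether shallow trees already give useful approximations in practice.

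## Appendix A. Properties and Proofs

*Proof of Property 1:* Since $0<Z<\infty$, the matrix $A$ has rank $d$, and there is a $y^0$ such that every $A_ay^0$ is interior to the domain of $V_a$. Consider the convex function

$$\Psi(\theta)=\sum_a\log\int e^{\theta_a^Tx-V_a(x)}dx.$$

It is lower semicontinuous. It is finite on an open set containing $0$, because integrable log-concave functions decay exponentially. On the kernel of $A^T$ it equals $\Psi(\theta)-\theta^TAy^0$, which is coercive. So it has a minimizer $\theta$ on this kernel, and there $\nabla\Psi(\theta)=Ay^1$ for some $y^1$.

Multiplying the factors by $e^{\theta_a^Tx}$ leaves their product unchanged. After translating $y$ by $y^1$, each factor is proportional to a log-concave density with mean zero. A linear change of coordinates within each factor makes its covariance the identity. Such a density is bounded from below on a fixed neighborhood of the origin and has an exponential upper envelope, with constants depending only on $\ell$ (Lovász & Vempala, 2007; Kim & Samworth, 2016). A further dilation and an additive constant give the bounds in (3). Finally, a linear change of $y$ gives $A^TA=I$. □

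**Property A1.** *If $W_i''\le1$, then $m_i$ and all functions $s\mapsto\nu_i^s(S)$ are tame.*

*Proof:* Let $X\sim\nu_i^s$ and $X'=X-m_i(s)$. For $|u|\le1$ we have $|\mathrm Ee^{\mathrm iuX'}|\ge1-u^2/2\ge\frac12$. Both functions therefore extend analytically to this strip, with

$$m_i(s+\mathrm iu)-m_i(s)=\frac{\mathrm EX'e^{\mathrm iuX'}}{\mathrm Ee^{\mathrm iuX'}},\qquad\nu_i^{s+\mathrm iu}(S)=\frac{\mathrm E\,1_S(X)e^{\mathrm iuX'}}{\mathrm Ee^{\mathrm iuX'}}.$$

Both ratios have modulus at most $2$, and $m_i$ is 1-Lipschitz on the real line. Apply Cauchy's estimate on discs of radius one. □

**Property A2.** *Let $f$ be tame, and let $s,u_1,\dots,u_k$ be real numbers with $|u_j|\le\Theta^j$. Give $u_j$ the weight $j$. The terms of weight at most $k$ in the Taylor expansion of $f(s+u_1+\dots+u_k)$ around $s$ leave a remainder of at most $3(4\Theta)^{k+1}$.*

*Proof:* An integer $j\ge1$ has $2^{j-1}$ compositions, so the terms of weight $j$ have total absolute value at most $\frac32(2\Theta)^j$. If $\Theta\le\frac14$, then $\sum_j|u_j|<1$ and the Taylor series converges to $f$. The remainder is then at most $3(2\Theta)^{k+1}$. If $\Theta>\frac14$, we use $|f'|\le3$ and bound the remainder by $\sum_{j=1}^k\big(3\Theta^j+\frac32(2\Theta)^j\big)\le3(4\Theta)^k$. □

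**Property A3.** *If $w$ is uniform on $[0,1]$, then $\mathrm E\,|\chi(w)-\chi((\lfloor bw\rfloor+\frac12)/b)|^2\le C/b$.*

*Proof:* We have $\chi'(w)\le C/\min(w,1-w)$. On the cell $[j/b,(j+1)/b]$ with $1\le j<b/2$, the difference is therefore at most $C/j$. On the first cell it is at most $C|\log(2bw)|$. Square, integrate and use symmetry. □
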